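\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Joint Wasserstein Descent Finds the Posterior:\\ Convergence without Y-Diagonal Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
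Two joint measures can be close in Wasserstein distance while their posteriors are far apart. The usual remedies are the conditional Wasserstein distance, or a weight $\beta\to\infty$ on the observation in the transport cost. We prove that gradient descent on the space of measures needs neither. Suppose that the joint density is smooth and that the posteriors satisfy a log-Sobolev inequality. Then, for every fixed $\beta>0$, descent on the joint Wasserstein-2 loss with frozen observation and vanishing noise recovers the posteriors in Kullback--Leibler divergence, on average over the iterates. If $\beta$ exceeds the squared Lipschitz constant of the posterior map, the last iterate has loss $O(1/t)$ and posterior divergence $O(1/\sqrt t)$. These bounds are global, have polynomial constants and tolerate $L^2$ errors in the gradient. Below the threshold for $\beta$ convergence can take exponentially long, and with finite total noise no uniform posterior guarantee exists. For positive likelihoods we also characterize when a $Y$-diagonal coupling is optimal, a question left open by Chemseddine, Hagemann and Wald.
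\end{abstract}

\section{Introduction}
A conditional generative model for a Bayesian inverse problem turns an observation $Y$ into a sample $Z$, and the aim is that $P_{Z|Y=y}$ is close to the posterior $P_{X|Y=y}$. Training data come from the joint measure $P_{Y,X}$, typically with a single $x$ for each $y$. A natural loss is therefore the joint Wasserstein distance
\begin{equation}\label{eq:loss}
W_{2,\beta}^2(P_{Y,Z},P_{Y,X})=\min_{\pi\in\Gamma(P_{Y,Z},P_{Y,X})}\int \beta|y_1-y_2|^2+|x_1-x_2|^2\d\pi ,
\end{equation}
where $\beta=1$ gives the ordinary metric $W_2$.

Chemseddine, Hagemann and Wald \cite{CHW} showed that a joint Wasserstein loss can be arbitrarily much smaller than the posterior error. They identified the expected posterior error as the conditional Wasserstein distance
\[
W_{2,Y}^2(P_{Y,Z},P_{Y,X})=\E_{y\sim P_Y}\big[W_2^2(P_{Z|Y=y},P_{X|Y=y})\big],
\]
which is obtained from \eqref{eq:loss} by admitting only $Y$-diagonal plans, i.e.\ plans with $y_1=y_2$. They proposed to train with \eqref{eq:loss} for large $\beta$, because optimal plans become diagonal as $\beta\to\infty$, and they asked for necessary and sufficient conditions for an optimal plan to be diagonal.

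In practice $\beta$ is finite. We will see that optimal plans are then diagonal only in exceptional cases. Moreover, a model that oscillates quickly in $y$ can have tiny loss and wrong posteriors. This leaves the question of whether training with a fixed $\beta$ recovers the posteriors at all.

No inequality between the two distances can answer it, so we study the training dynamics. Match $(Y,Z_k)$ optimally with a pair $(Y_k',X_k')\sim P_{Y,X}$. The generator cannot change $Y$, so a noisy gradient step on its output reads
\begin{equation}\label{eq:intro}
Z_{k+1}=Z_k+h\,(X'_k-Z_k)+\sqrt{2h\gamma_k}\,\xi_k,\qquad \xi_k\sim\N(0,I).
\end{equation}
The step evaluates neither the likelihood nor the prior density. Assume that the joint density is smooth, that the posteriors satisfy a log-Sobolev inequality with constant $\alpha$, and that $y\mapsto P_{X|Y=y}$ is $\ell$-Lipschitz in $W_2$. Our main result, Theorem~\ref{thm:main}, shows that for every $\beta>\ell^2$ and for temperatures $\gamma_k$ of order $1/(hk)$,
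\[
\frac\alpha2\,W_{2,Y}^2(P_{Y,Z_k},P_{Y,X})\le \E_{y\sim P_Y}\big[\KL(P_{Z_k|Y=y},P_{X|Y=y})\big]\le \frac{C}{\sqrt{hk}} .
\]
This holds from every initialization with finite divergence, and $C$ is polynomial in the dimensions and in the other parameters. Thus the iterates converge in a much stronger sense than the one the loss measures.

\paragraph{Contributions}
\begin{itemize}
\item We prove that \eqref{eq:intro} recovers the posteriors for every fixed $\beta>0$, with polynomial rates for $\beta>\ell^2$, also when the gradient is only accurate in $L^2$ (Theorem~\ref{thm:main}).
\item We show that the threshold $\ell^2$ and the condition $\sum_k\gamma_k=\infty$ on the noise are both sharp (Propositions~\ref{prop:trap} and~\ref{prop:noise}).
\item For positive likelihoods we characterize the optimal $Y$-diagonal plans. We deduce that the loss has no spurious stationary points if the support of the prior is connected by rectifiable curves (Theorem~\ref{thm:diag}, Corollary~\ref{cor:stat}).
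\item We prove a global \L ojasiewicz inequality for the loss which requires no regularity of the model (Theorem~\ref{thm:loj}).
\end{itemize}

\paragraph{Related work}
The passage from \eqref{eq:loss} to conditional transport as $\beta\to\infty$ goes back to \cite{CGS}. It underlies the conditional samplers in \cite{BPBMN,CHSW,CHW,HHT,KMS}. Statistical bounds for the joint distribution of a conditional Wasserstein GAN are given in \cite{LZJH}. Conditional distances can be bounded by powers of joint distances if \emph{both} measures are regular \cite{AHP,BLPW}, but we know of no such regularity that holds uniformly along training. For joint MMD losses, \cite{MHST} show that minimizers over misspecified parametric classes are generically inconsistent for the conditional error, and they recover conditional bounds by shrinking the bandwidth in $y$. These results concern distances and minimizers. To our knowledge, no posterior guarantee was known for descent on \eqref{eq:loss} with $\beta$ fixed.

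The closest algorithm is the conditional sliced Wasserstein flow of \cite{Du}. It rescales $y$, computes a joint velocity and discards its $y$-component. Its authors observe that this works when the conditionals vary slowly in $y$, and they leave the justification open. Our threshold makes such a condition precise for the unsliced distance. Without an observation and without noise, \eqref{eq:intro} follows a geodesic and converges exponentially \cite{HM}. This structure is lost once $Y$ is frozen. Gradient flows of other functionals in the metric $W_{2,Y}$ are studied in \cite{BPV,PP}.

Several ideas in our proofs come from elsewhere. Fischer's determinant inequality was applied to the Brenier map in \cite{MMR}, to compare entropies of coordinatewise maxima and minima. Proposition~\ref{prop:exchange} applies the same device to two fixed blocks of coordinates. The noise is treated with the interpolation argument that \cite{VW} use for the Langevin algorithm. Using convexity to pass from transport potentials to their gradients is a theme of \cite{DM}, although our argument in Section~\ref{sec:loj} is different.

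\section{Background}
Let $Y\in\R^n$ and $X\in\R^d$ have finite second moments. We write $\nu=P_{Y,X}$ and $\nu_y=P_{X|Y=y}$, and we use one symbol for a measure and its density. The Euclidean norm is $|\cdot|$, and $\|U\|_q=(\E|U|^q)^{1/q}$. Let $\P_{2,Y}$ be the set of probability measures on $\R^n\times\R^d$ with finite second moment and first marginal $P_Y$. For $\mu\in\P_{2,Y}$ the chain rule gives $\KL(\mu,\nu)=\E_{y\sim P_Y}[\KL(\mu_y,\nu_y)]$. The infimum over diagonal plans defining $W_{2,Y}$ is attained \cite{CHW}.

A \emph{matching} of $\mu\in\P_{2,Y}$ is a random vector $(Y,Z,Y',X')$ with $(Y,Z)\sim\mu$ and $(Y',X')\sim\nu$ whose law is optimal in \eqref{eq:loss}. Throughout we put
\[
a=\|Y-Y'\|_2,\qquad v=\|Z-X'\|_2,\qquad w=W_{2,\beta}^2(\mu,\nu)=\beta a^2+v^2 .
\]
Keeping the partner $(Y',X')$ fixed while perturbing $Z$ shows that $Z-X'$ is a supergradient in $L^2$ of $Z\mapsto\frac12W^2_{2,\beta}(P_{Y,Z},\nu)$. So $v$ is the norm of the gradient, and $\beta a^2$ is the part of the loss that the gradient does not see.

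We use the following standard facts.
\begin{enumerate}[(B1)]
\item A plan of finite cost is optimal if and only if its support is cyclically monotone. Weak limits of optimal plans with bounded costs are optimal \cite[Theorems 5.10 and 5.20]{Villani}.
\item If $\mu$ has a density, the optimal plan is unique and $(\beta Y',X')=\nabla u(Y,Z)$ for a convex function $u\in L^1(\mu)$ \cite{Brenier}. The same holds with $\mu$ and $\nu$ exchanged. If both have densities, then almost surely the Alexandrov Hessian $\nabla^2u(Y,Z)$ is positive definite and $\nu(Y',X')=\beta^n\mu(Y,Z)/\det\nabla^2u(Y,Z)$ \cite{McCann}.
\item Let $\mu$ have a density. Let $S$ be injective and approximately differentiable with $\det\nabla S>0$ on a set of full $\mu$-measure. Then $S_\sharp\mu$ has a density, and $(S_\sharp\mu)\circ S=\mu/\det\nabla S$ holds $\mu$-a.e.\ \cite[Lemma 5.5.3]{AGS}.
\item A measure $q$ satisfies the log-Sobolev inequality with constant $\alpha>0$ if $2\alpha\,\KL(p,q)\le I(p,q):=\int|\nabla\log(p/q)|^2\d p$ for all $p$. Then $\alpha\operatorname{Var}_q(f)\le\int|\nabla f|^2\d q$ for locally Lipschitz $f$, and $\alpha W_2^2(p,q)\le2\,\KL(p,q)$ \cite{OV}.
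\end{enumerate}

\section{A Simple Example}\label{sec:example}
The counterexample of \cite{CHW} also shows how descent can fail. For $\ell>0$ let
\[
\nu=\tfrac12\delta_{(0,0)}+\tfrac12\delta_{(1,\ell)},\qquad \mu=\tfrac12\delta_{(0,\ell)}+\tfrac12\delta_{(1,0)} .
\]
The posterior map has Lipschitz constant $\ell$, and $\mu$ attaches each posterior to the wrong observation. Of the two possible assignments, the one that keeps $y$ costs $\ell^2$ and the one that keeps $x$ costs $\beta$.

If $\beta>\ell^2$, the first is optimal, and one noiseless step \eqref{eq:intro} with $h=1$ reaches $\nu$. If $\beta<\ell^2$, the second is optimal. Then $X'=Z$, the gradient vanishes, and the noiseless descent stays at $\mu$ forever.

For general measures a second obstacle appears. Let $\nu=\N(0,I_2)$ and
\begin{equation}\label{eq:osc}
\mu^\omega=\big(1+\sgn(x)\sin(\omega y)\big)\,\nu\in\P_{2,Y}.
\end{equation}
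As $\omega\to\infty$, the loss and its gradient tend to zero for every fixed $\beta$, while the posterior error does not. We will remove the first obstacle by taking $\beta>\ell^2$ and the second by adding noise.

\section{Conditional Descent}
\begin{definition}[Conditional descent]\label{def:descent}
Fix $\beta>0$, a step size $h\in(0,1]$, temperatures $\gamma_k\ge0$ and an accuracy $\varepsilon\in[0,1]$. Let $(Y,Z_0)\sim\mu_0\in\P_{2,Y}$. Given $\mu_k=P_{Y,Z_k}$, take a matching $(Y,Z_k,Y_k',X_k')$ and set
\[
Z_{k+1}=Z_k+h\,(X_k'-Z_k+E_k)+\sqrt{2h\gamma_k}\,\xi_k .
\]
Here $E_k$ is any random vector with $\|E_k\|_2\le\varepsilon\gamma_k$, and $\xi_k\sim\N(0,I_d)$ is independent of all variables introduced before it, including the matching and $E_k$. We write $a_k,v_k,w_k$ for the quantities of the $k$-th matching, and
\[
H_k=\KL(\mu_k,\nu),\qquad t_k=4+hk .
\]
\end{definition}

The vector $E_k$ models an inexact gradient, such as one computed from a learned potential. It need not be centered or smooth. We make the following assumptions on the target.
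\begin{enumerate}[({A}1)]
\item $\nu=e^{-V}$ with $V\in C^2(\R^n\times\R^d)$ and $\|\nabla^2V\|_{\mathrm{op}}\le L$ for some $L\ge1$. The function $\Delta_xV$ is $L'$-Lipschitz, and $R=\|Y\|_4$ is finite.
\item Every posterior $\nu_y\propto e^{-V(y,\cdot)}$ satisfies the log-Sobolev inequality with constant $\alpha$.
\item There are $\ell\ge0$, $B\ge1$ and a Markov kernel $(\lambda_y)$ such that $\lambda_y\le B\nu_y$ and $W_2(\lambda_y,\lambda_{y'})\le\ell|y-y'|$ for all $y,y'$.
\end{enumerate}
Assumption (A3) only names constants. Indeed, (A1), (A2) and (B4) give $\alpha^2W_2^2(\nu_{y'},\nu_y)\le I(\nu_{y'},\nu_y)\le L^2|y-y'|^2$. So we can always take $\lambda_y=\nu_y$, $B=1$ and for $\ell$ the Lipschitz constant of the posterior map, which is at most $L/\alpha$. Other kernels may give a smaller $\ell$. By (B4) we also have
\begin{equation}\label{eq:talagrand}
w_k\le W_{2,Y}^2(\mu_k,\nu)\le 2H_k/\alpha ,
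\end{equation}
so every bound on $H_k$ is a bound on the conditional Wasserstein distance.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and $H_0<\infty$.
\begin{enumerate}[(i)]
\item Let $\beta>0$ be arbitrary. If $N$ steps are run at the constant temperature $(hN)^{-1/2}$, then
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}H_k\le\frac{2\varepsilon^2}{\alpha}.
\]
\item Let $\beta>\ell^2$ and $0\le\gamma_k\le\bar\gamma/t_k$. Then $w_k\le C/t_k$ and $H_k\le C$ for all $k$. If moreover $\sum_k\gamma_k=\infty$, then $\limsup_kH_k\le2\varepsilon^2/\alpha$, uniformly over all initializations with a given bound on $H_0$.
\item Let $\beta>\ell^2$ and $\gamma_k=1/(\alpha t_k)$. Then for all $k$,
\[
H_k\le\frac{C}{\sqrt{t_k}}+\frac{2\varepsilon^2}{\alpha}.
\]
\end{enumerate}
The constant $C$ does not depend on $h$, $k$ or $\varepsilon$. It is bounded by a universal polynomial in $n$, $d$, $L$, $L'$, $R$, $1/\alpha$, $\ell$, $B$, $\bar\gamma$, $H_0$, $1/\beta$ and $\beta/(\beta-\ell^2)$, where $\bar\gamma=1/\alpha$ in (iii).
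\end{theorem}

For exact gradients we take $\varepsilon=0$. If we only know that $\|E_k\|_2\le\epsilon$ for all $k$, with $\epsilon$ small, we stop at time $t\approx\epsilon^{-4/5}$. Part (iii) with $\varepsilon=\alpha t\epsilon$ then gives a posterior divergence of order $\epsilon^{2/5}$.

\begin{remark}
The posteriors need not be log-concave, as two classes of examples show.

(a) Let $Y$ be a linear function of $X$ plus nondegenerate Gaussian noise, and let the prior be a finite Gaussian mixture with a common covariance. This is the mixture experiment of \cite{CHW}. The second and third derivatives of $V$ are bounded. Each posterior is a fixed Gaussian convolved with a measure whose support has a diameter independent of $y$, so (A2) holds by \cite{CCN}.

(b) With the same prior let $Y=f(X)+\zeta$, where $f$ is bounded with bounded derivatives up to order three, and $\zeta$ has independent logistic coordinates. Then (A1) holds, and the oscillation in $x$ of the log-likelihood is bounded uniformly in $y$. This gives (A2) by \cite{HS}, and (A3) with $\lambda_y=P_X$ and $\ell=0$. Hence the rates hold for every $\beta>0$, and in particular for the ordinary Wasserstein distance.
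\end{remark}

The conditions on $\beta$ and on the noise cannot be weakened. The next two propositions, proved in Appendices~\ref{app:trap} and~\ref{app:noise}, make the examples of Section~\ref{sec:example} quantitative. In both, $n=d=1$ and $\varepsilon=0$.

\begin{proposition}\label{prop:trap}
Let $0<\beta<\ell^2$. There is $c>0$ such that for all large $m$ the following holds. There are a target satisfying \textup{(A1)--(A3)} with the given $\ell$ and with $\alpha=B=1$, $L=2+\ell^2+m^2$, $L'=0$, $R\le m+2$, and an initialization with $H_0\le2\ell^2m^2$, such that for every $h$ and all temperatures $\gamma_k\le1$,
\[
W_{2,Y}(\mu_k,\nu)\ge\ell m/4\qquad\text{for all }k\le e^{cm^2}.
\]
\end{proposition}

For the same problems and any $\beta>\ell^2$, Theorem~\ref{thm:main} gives convergence in time polynomial in $m$.

\begin{proposition}\label{prop:noise}
Let $\nu=\N(0,I_2)$, so that $\ell=0$. For all $\beta$, $h$, $(\gamma_j)$ and $k$,
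\[
\sup_{H_0\le\log2}W_{2,Y}^2(\mu_k,\nu)\ge\frac1{2\pi}\exp\Big(-2h\sum_{j<k}\gamma_j\Big).
\]
If all $\gamma_j$ vanish, then also $\sup_{H_0\le\log 2}w_k\ge c_\beta/t_k$ with $c_\beta>0$ depending only on $\beta$.
\end{proposition}

Thus, in the setting of Theorem~\ref{thm:main}(ii) with $\varepsilon=0$, a schedule gives uniform posterior recovery for all targets if and only if $\sum_k\gamma_k=\infty$. Also, the bound $C/t_k$ on the loss has the best possible order.

\section{Relation between Wasserstein Distances}\label{sec:diag}
We first determine when a diagonal plan is optimal. This section does not use (A1)--(A3). We assume only that
\begin{equation}\label{eq:pos}
P_Y\otimes P_X\ll P_{Y,X},
\end{equation}
which holds for every prior if the likelihood is positive. For a closed set $A$ and $y,y'\in A$ define
\[
\mathsf d_A(y,y')=\inf\Big\{\sum_{j=0}^{J}|y^{j}-y^{j+1}|^2:\ J\ge0,\ y^j\in A,\ y^0=y,\ y^{J+1}=y'\Big\}.
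\]
This is a pseudometric with $\mathsf d_A(y,y')\le|y-y'|^2$, so it is continuous. It vanishes if any two points of $A$ are joined by a rectifiable curve in $A$.

\begin{theorem}\label{thm:diag}
Assume \eqref{eq:pos}, and let $A=\supp P_Y$ and $P_{Y,Z}\in\P_{2,Y}$. The diagonal plan given by the law of $(Y,X,Y,Z)$ is optimal for $W_{2,\beta}$ if and only if
\begin{equation}\label{eq:cyc}
\sum_{i=1}^m|x_i-z_i|^2\le\sum_{i=1}^m\Big(|x_i-z_{i+1}|^2+\beta\,\mathsf d_A(y_i,y_{i+1})\Big)
\end{equation}
for all $m$ and all $(y_i,x_i,z_i)\in\supp P_{Y,X,Z}$, with indices modulo $m$. If $\mathsf d_A\equiv0$, it is optimal if and only if $P_{X,Z}$ is optimal for $W_2(P_X,P_Z)$. In this case we have, for every $\beta>0$,
\[
W_{2,\beta}(P_{Y,X},P_{Y,Z})=W_{2,Y}(P_{Y,X},P_{Y,Z})\iff W_{2,Y}(P_{Y,X},P_{Y,Z})=W_2(P_X,P_Z).
\]
\end{theorem}

\begin{proof}
Cyclical monotonicity of the plan is \eqref{eq:cyc} with $|y_i-y_{i+1}|^2$ in place of $\mathsf d_A(y_i,y_{i+1})$. Hence \eqref{eq:cyc} is sufficient by (B1).

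Conversely, let the plan be optimal and put $S=\supp P_{Y,X,Z}$. The projection of $S$ onto the variables $(y,x)$ is $\sigma$-compact and has full $P_{Y,X}$-measure. By \eqref{eq:pos} it has full $P_Y\otimes P_X$-measure. So for $P_X$-a.e.\ $x$ the set
\[
A_x=\{y:\ (y,x,z)\in S\text{ for some }z\}
\]
has full $P_Y$-measure and is dense in $A$. The points of $S$ with such an $x$ are dense in $S$, and by continuity it suffices to prove \eqref{eq:cyc} for them.

For each $i$ choose any $y_i^1,\dots,y_i^{J_i}\in A_{x_i}$, together with $z_i^j$ such that $(y_i^j,x_i,z_i^j)\in S$. Insert these points into the cycle between positions $i$ and $i+1$, and apply cyclical monotonicity to the longer cycle. Each term $|x_i-z_i^j|^2$ occurs once on either side and cancels. With $y_i^0=y_i$ and $y_i^{J_i+1}=y_{i+1}$ we are left with
\[
\sum_i|x_i-z_i|^2\le\sum_i|x_i-z_{i+1}|^2+\beta\sum_i\sum_{j=0}^{J_i}|y_i^j-y_i^{j+1}|^2 .
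\]
Since $A_{x_i}$ is dense in $A$, taking the infimum over the inserted points gives \eqref{eq:cyc}.

If $\mathsf d_A\equiv0$, then \eqref{eq:cyc} is cyclical monotonicity of $P_{X,Z}$. For the last claim, apply this to a plan that attains $W_{2,Y}$, and use $W_2(P_X,P_Z)\le W_{2,\beta}\le W_{2,Y}$.
\end{proof}

The same proof works for the cost $\beta|y_1-y_2|^p+|x_1-x_2|^p$ with $p>1$. It was shown in \cite{CHW} that the distances agree if $X$ and $Z$ are each independent of $Y$. By Theorem~\ref{thm:diag}, for additive Gaussian noise they agree only if respecting the observation costs nothing, and increasing $\beta$ does not change this.

At a stationary point of the descent the optimal plan is diagonal in the \emph{other} variable. The theorem therefore also describes the landscape of the loss.

\begin{corollary}\label{cor:stat}
Assume \eqref{eq:pos} and $\mathsf d_{\supp P_X}\equiv0$, and let $\beta>0$. For every $\delta>0$ there is $\theta>0$ such that every matching of every $\mu\in\P_{2,Y}$ with $v\le\theta$ has $a\le\delta$. In particular, $v=0$ implies $\mu=\nu$, and the noiseless descent satisfies $w_k\to0$ from every initialization.
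\end{corollary}

\begin{proof}
Suppose that a sequence of matchings has $v\to0$ and $a>\delta$. Their laws are tight, and by (B1) a subsequence converges weakly to a matching $(Y,Z,Y',X')$ with $Z=X'$. Apply Theorem~\ref{thm:diag} with the roles of $x$ and $y$ exchanged and with weight $1/\beta$. It shows that $P_{Y,Y'}$ is an optimal plan from $P_Y$ to itself, so $Y=Y'$. Along the sequence $|Y-Y'|^2$ is uniformly integrable, because both marginals equal $P_Y$. Hence $a\to0$ along the subsequence, a contradiction.

For the noiseless descent, keeping the old partner gives $w_{k+1}\le\beta a_k^2+(1-h)^2v_k^2\le w_k-hv_k^2$. Thus $v_k\to0$, and then $a_k\to0$.
\end{proof}

\section{A Gradient Inequality}\label{sec:loj}
Rates require a quantitative form of Corollary~\ref{cor:stat}. It must hold for arbitrary models, since we do not control the regularity of the iterates.

\begin{theorem}\label{thm:loj}
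Assume \textup{(A1)--(A3)} and $\beta>\ell^2$. Put $M=n+1+9R\sqrt{Ln}$. Then the matching of every $\mu\in\P_{2,Y}$ satisfies
\[
\beta a^2\le Kv,\qquad K=\frac{90\,\beta}{\beta-\ell^2}\,M\sqrt B\,\big(\alpha^{-1/2}+\ell\big).
\]
Consequently $W_{2,\beta}^2(\mu,\nu)\le Kv+v^2$.
\end{theorem}

The idea is as follows. If $v$ is small, the Kantorovich potential is close to a function $\bar\psi$ of $y$ alone. The potential decreases from $Y'$ towards $Y$, so $\bar\psi(Y)$ should be smaller than $\bar\psi(Y')$ unless $Y\approx Y'$. But $Y$ and $Y'$ have the same law. To avoid constants that are exponential in the dimension, we compare the potential with $\bar\psi$ only on a short piece of the segment from $Y'$ to $Y$, and we extrapolate by semiconcavity.

\begin{proof}
By (B2), $(\beta Y,Z)=\nabla u(Y',X')$ for a convex $u\in L^1(\nu)$, which is finite everywhere because $\nu>0$. Let $\psi(y,x)=\frac12(\beta|y|^2+|x|^2)-u(y,x)$. Then
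\[
\nabla_y\psi(Y',X')=\beta(Y'-Y),\qquad\nabla_x\psi(Y',X')=X'-Z .
\]
At every point $(y,x)$ of differentiability, and for all $(\tilde y,\tilde x)$, convexity of $u$ gives
\begin{equation}\label{eq:semi}
\psi(\tilde y,\tilde x)\le\psi(y,x)+\big\langle\nabla\psi(y,x),(\tilde y-y,\tilde x-x)\big\rangle+\tfrac\beta2|\tilde y-y|^2+\tfrac12|\tilde x-x|^2 .
\end{equation}

\emph{Step 1: averaging in $x$.} Put $g(y)^2=\int|\nabla_x\psi(y,\cdot)|^2\d\nu_y$, so that $\|g(Y)\|_2=v$. Call $y$ \emph{good} if $\psi$ is differentiable at $(y,x)$ for a.e.\ $x$ and $g(y)<\infty$. Lebesgue almost every $y$ is good. For good $y$ we have $\operatorname{Var}_{\nu_y}\psi(y,\cdot)\le g(y)^2/\alpha$ by (B4), and we define
\[
\bar\psi(y)=\int\psi(y,\cdot)\d\lambda_y,\qquad\psi^\circ(y,x)=\psi(y,x)-\bar\psi(y).
\]
The density of $\lambda_y$ with respect to $\nu_y$ has variance at most $B-1$. By Cauchy--Schwarz, $|\bar\psi(y)-\int\psi(y,\cdot)\d\nu_y|^2\le(B-1)\operatorname{Var}_{\nu_y}\psi(y,\cdot)$. Therefore
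\begin{equation}\label{eq:poinc}
\|\psi^\circ\|_{L^2(\nu)}\le\sqrt{B/\alpha}\;v .
\end{equation}
In particular $\bar\psi\in L^1(P_Y)$, and $\E\,\bar\psi(Y)=\E\,\bar\psi(Y')$.

\emph{Step 2: short displacements.} Let $\delta=|Y-Y'|$ and $Y_s=(1-s)Y'+sY$ for $s\in(0,1)$. Then $(Y_s,X')=\Theta_s(Y',X')$, where
\[
\Theta_s(y,x)=\big((1-s)y+s\beta^{-1}\nabla_yu(y,x),\,x\big).
\]
Monotonicity of $\nabla_yu(\cdot,x)$ gives $|\Theta_s(y_1,x)-\Theta_s(y_2,x)|\ge(1-s)|y_1-y_2|$. So the push forward of Lebesgue measure under $\Theta_s$ is at most $(1-s)^{-n}$ times Lebesgue measure. In particular $Y_s$ is almost surely good. Define
\[
Q=n+1+\big(|\nabla_yV(Y',X')|+\sqrt L\big)\,\delta ,
\]
which is a function of $(Y',X')$. On the event $\{sQ\le1\}$ we have
\[
V(Y_s,X')-V(Y',X')\le s\delta|\nabla_yV(Y',X')|+\tfrac12\big(s\delta\sqrt L\big)^2\le1 .
\]
For $s\le1/(n+1)$ we have $(1-s)^{-n}\le e$, and hence for every measurable $F\ge0$,
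\begin{equation}\label{eq:dens}
\E\big[F(Y_s,X')\mathbf 1_{\{sQ\le1\}}\big]\le e\int(Fe^{-V})\circ\Theta_s\d y\d x\le e^2\int F\d\nu .
\end{equation}

Next we show $\|Q\|_3\le M$. Let $0\le\chi\le1$ be a smooth cutoff function and $q=\|\chi\nabla_yV\|_{L^{12}(\nu)}$. Integration by parts and H\"older's inequality give
\[
q^{12}=\int\operatorname{div}_y\big(\chi^{12}|\nabla_yV|^{10}\nabla_yV\big)\d\nu\le L(n+10)\,q^{10}+12\,\|\nabla\chi\|_\infty\,q^{11}.
\]
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, we get $\|\nabla_yV\|_{L^{12}(\nu)}\le\sqrt{L(n+10)}$. Since $\|\delta\|_4\le2R$, H\"older's inequality yields $\|Q\|_3\le n+1+2R\sqrt L\,(\sqrt{n+10}+1)\le M$.

\emph{Step 3: extrapolation.} Let $y_0$, $y_1$ and $y_s=(1-s)y_0+sy_1$ be good, with $|y_1-y_0|=\delta$. By (A3) and gluing, there are $U_i\sim\lambda_{y_i}$ for $i\in\{0,s,1\}$ with $\|U_0-U_s\|_2\le\ell s\delta$ and $\|U_1-U_s\|_2\le\ell(1-s)\delta$. Apply \eqref{eq:semi} at the base point $(y_s,U_s)$ to $(y_0,U_0)$ and to $(y_1,U_1)$. Add the two inequalities with weights $1-s$ and $s$, and take expectations. The terms with $\nabla_y\psi$ cancel, and $\|\nabla_x\psi(y_s,U_s)\|_2\le\sqrt B\,g(y_s)$. Thus
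\[
(1-s)\bar\psi(y_0)+s\bar\psi(y_1)\le\bar\psi(y_s)+2s\ell\delta\sqrt B\,g(y_s)+\tfrac12s(1-s)(\beta+\ell^2)\delta^2 .
\]
We use this with $y_0=Y'$ and $y_1=Y$. On the other hand, \eqref{eq:semi} at the base point $(Y',X')$, applied to $(Y_s,X')$, gives
\[
\bar\psi(Y_s)-\bar\psi(Y')\le\psi^\circ(Y',X')-\psi^\circ(Y_s,X')-\beta\big(s-\tfrac12s^2\big)\delta^2 .
\]
Adding the two inequalities and dividing by $s$, we find that almost surely
\begin{equation}\label{eq:pointwise}
\frac{\beta-\ell^2}2\,\delta^2+\bar\psi(Y)-\bar\psi(Y')\le\frac{|\psi^\circ(Y',X')|+|\psi^\circ(Y_s,X')|}{s}+2\ell\sqrt B\,\delta\,g(Y_s).
\end{equation}

\emph{Step 4: choice of $s$.} Let $\Omega_0=\{Q\le M\}$ and $\Omega_j=\{2^{j-1}M<Q\le2^jM\}$ for $j\ge1$. On $\Omega_j$ we use \eqref{eq:pointwise} with $s_j=2^{-j}/M$. There $s_jQ\le1$ and $\delta\le Q\le1/s_j$. By \eqref{eq:poinc} and \eqref{eq:dens}, the right-hand side of \eqref{eq:pointwise}, restricted to $\Omega_j$, has $L^2$ norm at most
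\[
s_j^{-1}\sqrt B\,\big((1+e)\alpha^{-1/2}+2e\ell\big)\,v\le2^jM\cdot2e\sqrt B\,(\alpha^{-1/2}+\ell)\,v .
\]
Markov's inequality gives $\Prob(\Omega_j)\le8^{1-j}$ for $j\ge1$, so $\sum_{j\ge0}2^j\Prob(\Omega_j)^{1/2}\le8$. Now take expectations and apply Cauchy--Schwarz on each $\Omega_j$. The terms with $\bar\psi$ cancel, and we obtain
\[
\frac{\beta-\ell^2}{2}\,a^2\le16e\,M\sqrt B\,(\alpha^{-1/2}+\ell)\,v .
\]
Since $32e<90$, this is the claim.
\end{proof}

\section{Entropy along the Descent}
We now follow the posterior error through one step. The transport part of the step increases the divergence at most by a term that is quadratic in the displacement.

\begin{proposition}\label{prop:exchange}
Assume \textup{(A1)}. Let $(Y,Z,Y',X')$ be the matching of $\mu\in\P_{2,Y}$ with $\KL(\mu,\nu)<\infty$, and let $U=(1-h)Z+hX'$. Then
\[
\KL(P_{Y,U},\nu)+h\,\KL(P_{Y',Z},\nu)\le\KL(\mu,\nu)+hL\,(av+v^2).
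\]
\end{proposition}

\begin{proof}
Write $(\beta Y',X')=\nabla u(Y,Z)$ as in (B2). The measures $\rho=P_{Y,U}$ and $\sigma=P_{Y',Z}$ are the images of $\mu$ under
\[
(y,x)\mapsto\big(y,(1-h)x+h\nabla_xu(y,x)\big)\quad\text{and}\quad(y,x)\mapsto\big(\beta^{-1}\nabla_yu(y,x),x\big).
\]
Both maps are injective on the set where $\nabla^2u$ exists and is positive definite, because $\langle\nabla u(p)-\nabla u(p'),p-p'\rangle>0$ for distinct points $p,p'$ of this set. Let $D=\nabla^2u(Y,Z)$, with diagonal blocks $D_{yy}$ and $D_{xx}$. By (B2) and (B3), almost surely
\[
\rho(Y,U)=\frac{\mu(Y,Z)}{\det\big((1-h)I+hD_{xx}\big)},\qquad\frac{\sigma(Y',Z)}{\nu(Y',X')}=\frac{\det D}{\det D_{yy}} .
\]
Concavity of $\log\det$ gives $\det((1-h)I+hD_{xx})\ge(\det D_{xx})^h$. Fischer's inequality states that $\det D\le\det D_{yy}\det D_{xx}$. Together they yield
\[
\rho(Y,U)\,\sigma(Y',Z)^h\le\mu(Y,Z)\,\nu(Y',X')^h .
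\]
Taking logarithms, we get
\[
\log\frac\rho\nu(Y,U)+h\log\frac\sigma\nu(Y',Z)\le\log\frac\mu\nu(Y,Z)+\mathcal R,
\]
where $\mathcal R=V(Y,U)-V(Y,Z)-h\,(V(Y',X')-V(Y',Z))$. With $T=X'-Z$ we have
\[
\mathcal R=h\int_0^1\big\langle\nabla_xV(Y,Z+shT)-\nabla_xV(Y',Z+sT),\,T\big\rangle\d s\le hL\,(|Y-Y'|+|T|)\,|T| .
\]
The negative parts of the logarithms are integrable, so we may take expectations.
\end{proof}

The noise contracts the divergence in each fibre, up to a bias. In a single fibre this bias need not be small. Its average over $y$, however, is the integral of a fixed function against the model, so the \emph{joint} distance controls it.

\begin{proposition}\label{prop:heat}
Assume \textup{(A1)} and \textup{(A2)}. Let $\rho_0=P_{Y,U}\in\P_{2,Y}$ with $\KL(\rho_0,\nu)<\infty$. Let $\tau>0$, let $\|E\|_2\le\varepsilon\tau$, and let $\xi\sim\N(0,I_d)$ be independent of $(Y,U,E)$. For $s\in[0,\tau]$ put
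\[
U_s=U+(2s/\tau-1)_+E+\sqrt{2s}\,\xi,\qquad\rho_s=P_{Y,U_s}.
\]
If $W_2(\rho_s,\nu)\le\eta$ for all $s\in[0,\tau]$, then with $L''=2L\sqrt{Ld}+L'+L^2$,
\[
\KL(\rho_\tau,\nu)\le e^{-\alpha\tau}\KL(\rho_0,\nu)+(1-e^{-\alpha\tau})\frac{2\varepsilon^2}\alpha+\tau L''(\eta+\eta^2).
\]
\end{proposition}

\begin{proof}
Let $\Phi=|\nabla_xV|^2-\Delta_xV$. Fix $y$ outside a $P_Y$-null set, and let $q_s$ be the law of $U_s$ given $Y=y$. On $(0,\tau]$ it solves the continuity equation with velocity $b_s-\nabla\log q_s$, where
\[
b_s(x)=\tfrac2\tau\mathbf 1_{\{s>\tau/2\}}\,\E[E\mid U_s=x,\,Y=y].
\]
The Fisher information of $q_s$ is at most $d/(2s)$, and its second moment is bounded. Hence the velocity and $\nabla\log(q_s/\nu_y)$ are bounded in $L^2(q_s)$, locally uniformly in $s>0$. The functional $\KL(\cdot,\nu_y)$ is $(-L)$-convex along geodesics. By the chain rule in Wasserstein space \cite[Sections 10.1.2 and 10.4]{AGS}, the map $s\mapsto\KL(q_s,\nu_y)$ is locally absolutely continuous on $(0,\tau]$, and for a.e.\ $s$
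\begin{align*}
\frac{\mathrm d}{\mathrm ds}\KL(q_s,\nu_y)&=\int\Big\langle\nabla\log\frac{q_s}{\nu_y},\,b_s-\nabla\log q_s\Big\rangle\d q_s\\
&=-I(q_s,\nu_y)+\int\Phi(y,\cdot)\d q_s+\int\Big\langle\nabla\log\frac{q_s}{\nu_y},\,b_s\Big\rangle\d q_s\\
&\le-\alpha\,\KL(q_s,\nu_y)+\int\Phi(y,\cdot)\d q_s+\frac12\int|b_s|^2\d q_s .
\end{align*}
The second line uses $\nabla\log q_s=\nabla\log(q_s/\nu_y)-\nabla_xV$ and an integration by parts. The third uses Young's inequality and (A2). Moreover $\limsup_{s\to0}\KL(q_s,\nu_y)\le\KL(q_0,\nu_y)$, because convolution increases differential entropy and $V$ grows at most quadratically.

We apply Gr\"onwall's lemma and then integrate over $y$. The average of $\frac12\int|b_s|^2\d q_s$ is at most $2\varepsilon^2$, so
\[
\KL(\rho_\tau,\nu)\le e^{-\alpha\tau}\KL(\rho_0,\nu)+\int_0^\tau e^{-\alpha(\tau-s)}\Big(2\varepsilon^2+\int\Phi\d\rho_s\Big)\d s .
\]
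Integration by parts also gives
\begin{equation}\label{eq:fisher}
\int|\nabla_xV(y,\cdot)|^2\d\nu_y=\int\Delta_xV(y,\cdot)\d\nu_y\le Ld ,
\end{equation}
so $\int\Phi\d\nu=0$. Comparing $\rho_s$ with $\nu$ along an optimal plan, we conclude that
\[
\int\Phi\d\rho_s\le L\eta\,\big(2\sqrt{Ld}+L\eta\big)+L'\eta\le L''(\eta+\eta^2).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rec}
Assume \textup{(A1)}, \textup{(A2)} and $H_0<\infty$. Put $\kappa=1+\sqrt{Ld}$, $G_k=H_k-2\varepsilon^2/\alpha$ and $\eta_k^2=(w_k+\kappa^2\gamma_k^2)/\min(1,\beta)$. Then conditional descent satisfies
\begin{align}
w_{k+1}&\le w_k-hv_k^2+h\kappa^2\gamma_k^2,\label{eq:recw}\\
G_{k+1}&\le e^{-\alpha h\gamma_k}G_k+r_k,\qquad r_k=hL\,(a_kv_k+v_k^2)+h\gamma_kL''(\eta_k+\eta_k^2).\label{eq:recH}
\end{align}
\end{corollary}

\begin{proof}
Take $U=(1-h)Z_k+hX_k'$, $E=hE_k$, $\xi=\xi_k$ and $\tau=h\gamma_k$ in Proposition~\ref{prop:heat}, so that $\rho_\tau=\mu_{k+1}$. If $\tau=0$, we simply put $U_0=U$.

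The speed of the heat flow in $W_2$ is at most the square root of the Fisher information, and the latter does not increase along the flow. By \eqref{eq:fisher}, this gives $W_2(\nu_y*\N(0,2sI),\nu_y)\le s\sqrt{Ld}$. So for each $s\le\tau$, gluing provides $X''$ with $(Y_k',X'')\sim\nu$ and $\|X_k'+\sqrt{2s}\,\xi_k-X''\|_2\le\tau\sqrt{Ld}$. Then $\|U_s-X''\|_2\le(1-h)v_k+h\kappa\gamma_k$. Pairing $(Y,U_s)$ with $(Y_k',X'')$ and using convexity of the square, we get
\[
W_{2,\beta}^2(\rho_s,\nu)\le\beta a_k^2+(1-h)v_k^2+h\kappa^2\gamma_k^2 .
\]
For $s=\tau$ this is \eqref{eq:recw}. It also shows $W_2(\rho_s,\nu)\le\eta_k$ for all $s\le\tau$. Now Propositions~\ref{prop:exchange} and~\ref{prop:heat} give $H_{k+1}<\infty$ and \eqref{eq:recH}, by induction on $k$.
\end{proof}

\section{Convergence to the Posterior}
We can now prove Theorem~\ref{thm:main}. The task is to show that the errors $r_k$ are small compared with the contraction in \eqref{eq:recH}. Recall that $w_0\le2H_0/\alpha$ by \eqref{eq:talagrand}.

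\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $T=hN$ and $\gamma=T^{-1/2}$, and write $\langle\cdot\rangle$ for the average over $k<N$. Summing \eqref{eq:recw} gives $\langle v^2\rangle\le(w_0+\kappa^2)/T$. Corollary~\ref{cor:stat} applies because $\nu$ has a positive density. Since $a_k\le2R$, it provides for each $\delta>0$ a $\theta>0$ with $a_k^2\le\delta^2+4R^2v_k^2/\theta^2$. Hence $\langle a^2\rangle\to0$ and $\langle\eta^2\rangle\to0$ as $N\to\infty$. By Cauchy--Schwarz,
\[
\sum_{k<N}r_k\le LT\Big(\sqrt{\langle a^2\rangle\langle v^2\rangle}+\langle v^2\rangle\Big)+L''\sqrt T\,\langle\eta+\eta^2\rangle=o(\sqrt T).
\]
Summing \eqref{eq:recH} gives
\[
N(1-e^{-\alpha h\gamma})\,\langle G\rangle\le G_0-G_N+\sum_{k<N}r_k\le H_0+o(\sqrt T).
\]
As $N(1-e^{-\alpha h\gamma})\sim\alpha\sqrt T$, we obtain $\limsup_N\langle G\rangle\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
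\emph{The loss.} Let $K$ be the constant of Theorem~\ref{thm:loj} and put $\Lambda=25K^2+\kappa^2\bar\gamma^2+8H_0/\alpha$. We show by induction that
\begin{equation}\label{eq:wrate}
w_k\le\Lambda/t_k .
\end{equation}
This holds for $k=0$, since $t_0=4$. If $v_k^2\ge2\Lambda/t_k^2$, then \eqref{eq:recw} gives $w_{k+1}\le\Lambda/t_k-h\Lambda/t_k^2\le\Lambda/t_{k+1}$. Otherwise, \eqref{eq:recw} and Theorem~\ref{thm:loj} give
\[
w_{k+1}\le Kv_k+(1-h)v_k^2+\frac{h\Lambda}{t_k^2}\le\frac{K\sqrt{2\Lambda}}{t_k}+\frac{2\Lambda}{t_k^2}\le\Big(\frac{\sqrt2}5+\frac12\Big)\frac\Lambda{t_k}\le\frac{\Lambda}{t_{k+1}},
\]
where we used $t_k\ge4$ and $t_{k+1}\le\frac54t_k$.

\emph{The errors.} For $T\ge4$ let $J_T=\{k:T\le t_k<2T\}$, so that $h|J_T|\le2T$. By \eqref{eq:recw} and \eqref{eq:wrate},
\[
\sum_{k\in J_T}hv_k^2\le\frac{3\Lambda}T,\qquad\sum_{k\in J_T}ha_k^2\le\frac{2\Lambda}\beta,\qquad\sum_{k\in J_T}h\gamma_k\le2\bar\gamma,\qquad\max_{k\in J_T}\eta_k^2\le\frac{\Lambda'}T,
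\]
where $\Lambda'=2\Lambda/\min(1,\beta)$. Cauchy--Schwarz yields
\begin{equation}\label{eq:block}
\sum_{k\in J_T}r_k\le\frac{C_1}{\sqrt T},\qquad C_1=L\Lambda\big(\sqrt{6/\beta}+3\big)+2\bar\gamma L''\big(\sqrt{\Lambda'}+\Lambda'\big).
\end{equation}
Summing over $T=2^it_m$, $i\ge0$, gives $\sum_{k\ge m}r_k\le4C_1/\sqrt{t_m}$.

\emph{The divergence.} By \eqref{eq:recH} we now have $G_k\le H_0+2C_1$ for all $k$. Restarting the recursion at any $m\le k$ gives
\[
G_k\le\exp\Big(-\alpha h\sum_{j=m}^{k-1}\gamma_j\Big)(H_0+2C_1)+\frac{4C_1}{\sqrt{t_m}} .
\]
The right-hand side depends on $\mu_0$ only through $H_0$, and it is increasing in $H_0$. If $\sum_j\gamma_j=\infty$, we let $k\to\infty$ and then $m\to\infty$. This proves (ii).

For (iii) we have $e^{-\alpha h\gamma_k}=e^{-h/t_k}\le t_k/t_{k+1}$, and therefore $t_{k+1}(G_{k+1})_+\le t_k(G_k)_++t_{k+1}r_k$. For $j\in J_T$ we have $t_{j+1}\le\frac52T$. Applying \eqref{eq:block} with $T=4\cdot2^i\le t_k$ gives $\sum_{j<k}t_{j+1}r_j\le9C_1\sqrt{t_k}$. Hence
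\[
H_k\le\frac{4H_0}{t_k}+\frac{9C_1}{\sqrt{t_k}}+\frac{2\varepsilon^2}\alpha .
\]
The formulas for $K$, $\Lambda$ and $C_1$ show that all constants are polynomially bounded as claimed.
\end{proof}

\section{Conclusions}
The joint Wasserstein loss does not bound the posterior error, and for positive likelihoods on $\R^n$ its optimal plans are diagonal only in exceptional cases. Nevertheless, slightly noisy descent on this loss recovers the posteriors with a fixed weight. For polynomial rates it suffices that the weight exceeds the squared Lipschitz constant of the posterior map, and this threshold cannot be lowered in general.

Our analysis takes place on the space of measures. Networks and finite samples enter only through the gradient error $E_k$, and we do not bound this error for any particular estimator. Assumption (A1) excludes singular priors and, in general, nonlinear forward operators with Gaussian noise. For those we have only the results of Section~\ref{sec:diag}. We do not know whether the exponent $1/2$ in Theorem~\ref{thm:main}(iii) is optimal. It also remains open whether the noiseless descent recovers the posteriors from each fixed initialization of finite divergence. By Proposition~\ref{prop:noise}, such convergence could not be uniform.

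\appendix
\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}
\begin{proof}
Let $S$ be a uniform random sign and let $\zeta_1,\zeta_2$ be standard normal, all independent. Put
\[
Y=mS+\zeta_1,\qquad X=\ell Y+\zeta_2,\qquad Z_0=X-2\ell mS .
\]
Then $\nu_y=\N(\ell y,1)$ and, up to a constant, $V(y,x)=\frac12y^2-\log\cosh(my)+\frac12(x-\ell y)^2$. This gives the stated constants. Given $Y=y$, the law of $Z_0$ is a mixture of $\N(\ell y\pm2\ell m,1)$, so $H_0\le2\ell^2m^2$ by convexity.

Both $\nu$ and $\mu_0$ are invariant under $(y,x)\mapsto(-y,-x)$. The optimal plans are unique by (B2), so by induction all $\mu_j$ and all matchings share this symmetry. Monotonicity of the support, applied to a point and its reflection, gives
\begin{equation}\label{eq:sym}
\beta\,YY_j'+Z_jX_j'\ge0\qquad\text{almost surely.}
\end{equation}
Write $Z_j=M_j+N_j$, where $M_0=Z_0$ and $M_{j+1}=(1-h)M_j+hX_j'$. Then $N_j$ is a centered Gaussian with variance at most $2h/(1-(1-h)^2)\le2$.

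Choose $\theta\in(0,\frac12)$ with $\beta(1+\theta)^2<\ell^2(1-2\theta)^2$. Consider the event on which $|\zeta_1|\le\theta m$, $-SZ_0\ge(1-\theta)\ell m$, and for all $j\le k$
\[
|Y_j'|\le(1+\theta)m,\qquad|X_j'|\ge(1-\theta)\ell m,\qquad|N_j|\le\theta\ell m .
\]
Since $(Y_j',X_j')\sim\nu$, Gaussian tail bounds show that its complement has probability at most $C(k+1)e^{-2cm^2}$, where $C,c>0$ depend only on $\beta$ and $\ell$.

On this event we claim that $-SM_j\ge(1-\theta)\ell m$ for all $j\le k$. This holds for $j=0$. If it holds for $j$, then $-SZ_j\ge(1-2\theta)\ell m$. If we had $SX_j'>0$, then
\[
\beta YY_j'+Z_jX_j'\le\big(\beta(1+\theta)^2-\ell^2(1-2\theta)^2\big)m^2<0,
\]
contradicting \eqref{eq:sym}. So $-SX_j'\ge(1-\theta)\ell m$, and the claim passes to $j+1$.

In particular $\sgn(Y)Z_k<0$ on the event. For large $m$ and $k\le e^{cm^2}$ this has probability at least $\frac34$. Also $\sgn(Y)X\ge\ell m/2$ with probability at least $\frac34$. Under every diagonal plan we thus have $|X-Z_k|\ge\ell m/2$ with probability at least $\frac12$, which gives $W_{2,Y}(\mu_k,\nu)\ge\ell m/4$.
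\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}
\begin{proof}
We start from $\mu_0=\mu^\omega$ as in \eqref{eq:osc}. Since $\mu^\omega\le2\nu$, we have $H_0\le\log2$. By the same bound and the Riemann--Lebesgue lemma, $\mu^\omega\to\nu$ in $W_2$ as $\omega\to\infty$.

Put $s_0=1$ and $s_{j+1}^2=((1-h)s_j+h)^2+2h\gamma_j$, so that $s_j\ge1$. Define
\[
\tilde Z_0=Z_0,\qquad\tilde Z_{j+1}=(1-h+h/s_j)\,\tilde Z_j+\sqrt{2h\gamma_j}\,\xi_j .
\]
As $\omega\to\infty$, the law of $(Y,\tilde Z_j)$ tends in $W_2$ to $\N(0,1)\otimes\N(0,s_j^2)$. We claim that $\|Z_j-\tilde Z_j\|_2\to0$ for each $j$. If this holds for $j$, then $\mu_j$ has the same limit. The unique optimal plan from that limit to $\nu$ is induced by $(y,z)\mapsto(y,z/s_j)$. By (B1) the matchings converge weakly to this plan, and their second moments converge as well. Thus $\|X_j'-Z_j/s_j\|_2\to0$, and the claim follows for $j+1$.

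Now $\tilde Z_k$ equals $c_kZ_0$ plus centered noise independent of $(Y,Z_0)$, where
\[
c_k=\prod_{j<k}\frac{(1-h)s_j+h}{s_j}=s_k\prod_{j<k}\frac{(1-h)s_j+h}{s_{j+1}}\ge\prod_{j<k}(1+2h\gamma_j)^{-1/2}\ge\exp\Big(-h\sum_{j<k}\gamma_j\Big).
\]
The function $x\sin(\omega y)$ is $1$-Lipschitz in $x$ and has $\nu$-mean zero. Therefore
\[
W_{2,Y}(\mu_k,\nu)\ge\E[Z_k\sin(\omega Y)]=c_k\sqrt{2/\pi}\;\E[\sin^2(\omega Y)]+o(1)\longrightarrow\frac{c_k}{\sqrt{2\pi}},
\]
which proves the first assertion.

For the second, let $\varphi=\N(0,1)$. For smooth $f$ with bounded derivative and $\varphi$-mean zero, integration by parts and the Gaussian Poincar\'e inequality give
\[
\int f\sin(\omega y)\d\varphi=\frac1\omega\int(f'-yf)\cos(\omega y)\d\varphi\le\frac2\omega\|f'\|_{L^2(\varphi)} .
\]
The inequality $W_2(p,\varphi)\le2\|p-\varphi\|_{\dot H^{-1}(\varphi)}$ of \cite{Peyre} then yields $W_2((1\pm\sin(\omega y))\varphi,\varphi)\le4/\omega$. Transporting only in $y$, we get $w_0\le16\beta/\omega^2$. Without noise, \eqref{eq:recw} and Cauchy--Schwarz give
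\[
\|Z_k-Z_0\|_2\le\sum_{j<k}hv_j\le\sqrt{t_kw_0}\le4\sqrt{\beta t_k}/\omega .
\]
The function $F(y,x)=\sin(\omega y)\tanh(x)$ satisfies $\int F\d\nu=0$ and $\int F\d\mu^\omega\ge b$ for all $\omega\ge1$, with an absolute constant $b>0$. For $\omega=\max(1,8\sqrt{\beta t_k}/b)$ we obtain
\[
\frac b2\le\int F\d(\mu_k-\nu)\le\omega a_k+v_k\le\Big(\frac\omega{\sqrt\beta}+1\Big)\sqrt{w_k}.
\]
Hence $w_k\ge c_\beta/t_k$.
\end{proof}

\end{document}
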